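\documentclass[conference,9pt]{IEEEtran}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{stmaryrd}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\bs}{\boldsymbol}
\newcommand{\cl}{\mathcal}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\range}[1]{\llbracket #1 \rrbracket}
\newcommand{\bilr}[2]{\Sigma_{(#1)}^{[#2]}}
\newcommand{\ubilr}[2]{\widetilde{\Sigma}_{(#1)}^{[#2]}}
\newcommand{\Amap}{\bs{\cl A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Hrow}{\cl H^{\rm row}_{(s)}}
\newcommand{\Hcol}{\cl H^{\rm col}_{(s)}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\CW}{CW}

\title{One-Bit Sensing of Low-Rank and Bisparse Matrices:
an Elementary Proof of the Width Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Foucart and Jacques
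on the consistency width of low-rank and bisparse matrices.
The lower estimate comes from covering a ball by cylinders.
The upper estimate comes from placing the sensing matrices at equal spacing
on a few random segments, chosen independently of the target accuracy.
The argument also removes the logarithm of the number of measurements
from the original bound.
Gaussian sensing and two recovery algorithms are treated afterwards as complements.
\end{abstract}

\section{Introduction}

Let $\bilr{s}{r}$ be the set of real $n\times n$ matrices with rank at most $r$,
at most $s$ nonzero rows, and at most $s$ nonzero columns,
and let $\ubilr{s}{r}$ consist of its elements of unit Frobenius norm.
A matrix $\bs X\in\ubilr{s}{r}$ is observed through the bits
$$
y_i=\sgn\ip{\bs A_i}{\bs X},\qquad i\in\range{m}.
$$
Two matrices producing the same bits are called \emph{consistent}.
How close can a good choice of $\bs A_1,\ldots,\bs A_m$ force consistent matrices to be?
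The main theorem of Foucart and Jacques \cite[Eq.~(2)]{FJ} places the answer,
known as the consistency width, between $c\,rs/m$ and $C(rs/m)\ln(nm/(rs))$.

Their upper estimate follows \cite{JLBB} and uses independent Gaussian measurements.
For an accuracy $\eps$, it combines a covering of low-rank matrices at scale $\eps/n$
\cite[Lemma~3.1]{CP} with an estimate of the probability that a random hyperplane
separates two small balls \cite[Lemma~9]{JLBB}, and then solves for $\eps$.
The related arguments of \cite{OR,TJ,CY} also balance an $\eps$-dependent covering
against a separation probability, while \cite{AV} relies on Vapnik--Chervonenkis theory.
The lower estimate rests on a count of the orthants met by a subspace,
as in \cite{JLBB,ABK}.

Section~\ref{SecCW} proves both estimates without any of these results.
The point is that the width does not require independent measurements.
We obtain the rate $1/m$ from a deterministic fact:
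an affine function with bounded slope and a zero in $[0,1]$
is $O(1/L)$ at one of $L$ equally spaced points.
Randomness is left with a task that involves neither $\eps$ nor $m$.
For this task, it is enough to round entries
and to know that a fixed cube in $\bR^4$ has positive Gaussian measure.
The outcome is stronger, too, as $\ln(nm/(rs))$ becomes $\ln n$.

The rest of the note is not needed for this proof.
Section~\ref{SecGauss} covers the intermediate statements of \cite{FJ} on Gaussian maps,
one of which needs a correction,
and Section~\ref{SecAlg} shortens the analysis of their algorithms.

Some ingredients are borrowed.
The normalized sum and difference of two signals serve as coordinates in \cite{MM}.
Measuring along a segment amounts to quantizing the phase of a complex measurement,
an operation studied for embeddings in \cite{Bou}.
In the lower estimate, the restriction to a single subspace comes from \cite{ABK,FJ},
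and representing cells by their vertices is a standard device for hyperplane arrangements.
\\[-2mm]

{\bf Notation:}
We write $\range{n}=\{1,\ldots,n\}$.
Matrices carry the Frobenius inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|_F$,
to which the words unit and orthonormal refer.
The sensing map is $\Amap(\bs X)=(\ip{\bs A_i}{\bs X})_{i=1}^m$,
with adjoint $\Amap^*\bs y=\sum_i y_i\bs A_i$.
It is called Gaussian if all entries of all the $\bs A_i$ are independent
standard normal variables.
Any fixed convention for $\sgn 0$ may be used.
The letters $c,C$ stand for positive absolute constants, not always the same ones.

\section{Consistency width}
\label{SecCW}

For a set $\cl K$ of unit matrices, put
$$
\CW^m(\cl K):=\inf_{\Amap}\,
\sup\{\|\bs X-\bs X'\|_F:\ \bs X,\bs X'\in\cl K\text{ consistent}\},
$$
the infimum being over all linear maps $\Amap:\bR^{n\times n}\to\bR^m$.
From now on, $1\le r\le s\le n$ and $s\ge2$.
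Our goal is to prove, for all $m\ge rs$, that
\begin{equation}
\label{Main}
\frac{1}{4e}\,\frac{rs}{m}\ \le\ \CW^m\big(\ubilr{s}{r}\big)\ \le\ C\,\frac{rs}{m}\,\ln n .
\end{equation}
This contains \cite[Eq.~(2)]{FJ}, because $\ln n\le\ln(nm/(rs))$.

The matrices supported on $\range{r}\times\range{s}$ form a subspace
$\cl S\subseteq\bilr{s}{r}$ of dimension $rs\ge 2$.
The restrictions on $m$ and $s$, implicit in \cite{FJ}, exclude only degenerate cases.
If $m<rs$, then $\cl S\cap\ker\Amap$ contains two opposite unit matrices
and the width equals $2$.
If $s=1$, then $\ubilr{s}{r}$ is finite and the width vanishes for large $m$.

\subsection{Lower estimate}

If all the cells cut out by the measurements are small,
then the vertices of these cells must come close to every point of the sphere.

\begin{theorem}
\label{ThmLow}
If $m\ge rs$, then $\CW^m(\ubilr{s}{r})\ge rs/(4em)$.
\end{theorem}

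\begin{proof}
Identify $\cl S$ with $\bR^d$, $d=rs$.
On this space, a given map $\Amap$ is described by at most $m$ nonzero vectors $\bs a_i$.
Let $\eps$ be the supremum of the distances between consistent unit vectors.
We may assume that $\eps<1$.

Take a unit vector $\bs x$ outside the hyperplanes $\bs a_i^\perp$ and consider the cone
$\{\bs z:\ip{\bs a_i}{\bs x}\ip{\bs a_i}{\bs z}\ge0\text{ for all }i\}$.
Each unit vector $\bs z$ in it satisfies $\|\bs z-\bs x\|_2\le\eps$,
since $\bs z+t\bs x$ is consistent with $\bs x$ for arbitrarily small $t>0$.
As $\eps<1$, this nonzero polyhedral cone contains no line.
It therefore has an extreme ray, which lies in $d-1$ of the hyperplanes
with linearly independent normals.
Thus $\bs x$ is within $\eps$ of one of at most $\binom{m}{d-1}$ fixed lines
through the origin.

It follows that the cylinders of radius $\eps$ and height $2$ around these lines
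cover the unit ball up to a null set.
Each has volume $2\omega\eps^{d-1}$, where $\omega$ is the volume of the unit ball
of $\bR^{d-1}$.
The unit ball of $\bR^d$ contains a double cone of volume $2\omega/d$. Hence
$$
\frac{1}{2^{d-1}}\le\frac1d\le\binom{m}{d-1}\eps^{d-1}
\le\Big(\frac{em\eps}{d-1}\Big)^{d-1},
$$
so that $\eps\ge(d-1)/(2em)\ge d/(4em)$.
\end{proof}

Any recovery scheme returns the same output for two consistent matrices,
so its worst-case error is at least $rs/(8em)$. This is \cite[Theorem~1]{FJ}.

\subsection{Upper estimate}

Two real numbers $a,b$ with the same sign satisfy $|a-b|\le|a+b|$.
Consistent matrices $\bs X,\bs X'$ therefore satisfy
\begin{equation}
\label{SumDiff}
|\ip{\bs A_i}{\bs X-\bs X'}|\le|\ip{\bs A_i}{\bs X+\bs X'}|,\qquad i\in\range{m}.
\end{equation}
So we need just one $\bs A_i$ that nearly vanishes in the direction of the sum
but not in the direction of the difference.
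For unit matrices, these two directions are orthogonal.

Accordingly, let $\cl F$ be the set of orthonormal pairs $(\bs U,\bs V)$
of matrices from $\bilr{2s}{2r}$.
Say that a segment $[\bs P,\bs Q]\subseteq\bR^{n\times n}$
\emph{serves} such a pair if
\begin{gather*}
-2\le\ip{\bs P}{\bs U}\le0\le\ip{\bs Q}{\bs U}\le2,\\
\ip{\bs P}{\bs V}\ge1,\qquad\ip{\bs Q}{\bs V}\ge1.
\end{gather*}

\begin{theorem}
\label{ThmUp}
Suppose that each pair in $\cl F$ is served by one of $k$ given segments.
Then $\CW^m(\ubilr{s}{r})\le 8k/m$ for all $m\ge1$.
\end{theorem}

\begin{proof}
The width is at most $2$, so we may assume that $m\ge k$.
Cut each segment into $L:=\lfloor m/k\rfloor$ equal pieces
and take their midpoints as sensing matrices, adding zero matrices to reach a total of $m$.

Let $\bs X\ne\bs X'$ in $\ubilr{s}{r}$ be consistent.
There is a pair $(\bs U,\bs V)\in\cl F$ with
\begin{equation}
\label{UV}
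\bs X+\bs X'=\|\bs X+\bs X'\|_F\,\bs U,\quad
\bs X-\bs X'=\|\bs X-\bs X'\|_F\,\bs V
\end{equation}
(if $\bs X'=-\bs X$, take any unit $\bs U\in\cl S$ orthogonal to $\bs V$).
As $\bs A$ runs through a segment serving this pair,
the affine function $\ip{\bs A}{\bs U}$ has a zero and varies by at most $4$,
while $\ip{\bs A}{\bs V}\ge1$ throughout.
The midpoint $\bs A_i$ of a piece containing the zero thus satisfies
$|\ip{\bs A_i}{\bs U}|\le2/L$ and $\ip{\bs A_i}{\bs V}\ge1$.
By \eqref{SumDiff},
\[
\|\bs X-\bs X'\|_F\le\frac2L\,\|\bs X+\bs X'\|_F\le\frac4L\le\frac{8k}{m}.\qedhere
\]
\end{proof}

It remains to find the segments.

\begin{proposition}
\label{PropSeg}
There exist $k\le Crs\ln n$ segments such that each pair in $\cl F$
is served by one of them.
\end{proposition}

\begin{proof}
Let $\bs P,\bs Q$ be independent standard Gaussian matrices.
For a fixed $(\bs U,\bs V)\in\cl F$, the vector
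$$
\bs g:=\big(\ip{\bs P}{\bs U},\ip{\bs Q}{\bs U},\ip{\bs P}{\bs V},\ip{\bs Q}{\bs V}\big)
$$
is standard Gaussian in $\bR^4$, and $[\bs P,\bs Q]$ serves the pair
whenever $\|\bs g-\bs w\|_\infty\le1$, where $\bs w:=(-1,1,2,2)$.
Define an absolute constant $p>0$ by $2p:=\mathbb P(\|\bs g-\bs w\|_\infty\le1/2)$.
By Markov's inequality, the absolute values of the $2n^2$ entries of $\bs P,\bs Q$
sum to at most $2n^2/p$, except with probability at most $p$.
In that case, changing the entries of $\bs U,\bs V$ by at most $p/(4n^2)$
changes those of $\bs g$ by at most $1/2$.
So, with probability at least $p$, the segment simultaneously serves all pairs in $\cl F$
that are entrywise within $p/(4n^2)$ of $(\bs U,\bs V)$.

By the singular value decomposition, a unit $\bs Z\in\bilr{2s}{2r}$ can be written as
$\sum_{\ell=1}^{2r}\bs u_\ell\bs v_\ell^\top$, where the $\bs u_\ell$ and $\bs v_\ell$
have entries in $[-1,1]$ and are supported on the row and column supports of $\bs Z$.
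Label $\bs Z$ by these two supports and by the at most $8rs$ corresponding entries
of the $\bs u_\ell,\bs v_\ell$, rounded down to multiples of $\eta:=p/(16n^3)$.
There are at most $n^{4s}(3/\eta)^{8rs}$ labels,
and two matrices with the same label differ entrywise by at most $4r\eta\le p/(4n^2)$.

The labels of $\bs U$ and $\bs V$ thus split $\cl F$ into at most $n^{Crs}$ classes,
and a random segment serves all of a given class with probability at least~$p$.
With $k$ independent segments, some pair is left unserved with probability at most
$n^{Crs}e^{-pk}$, which is below $1$ once $k>Cp^{-1}rs\ln n$.
\end{proof}

Inserting this value of $k$ in Theorem~\ref{ThmUp} completes the proof of \eqref{Main}.

\section{Gaussian sensing}
\label{SecGauss}

The sensing matrices above are dependent.
Inequality \eqref{SumDiff} also handles Gaussian maps,
where it replaces the spherical geometry of \cite[Lemma~9]{JLBB}.
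Let $\cl H(\cl K,\rho)$ be the logarithm of the least size of a $\rho$-covering
of $\cl K$ by its own points.

\begin{theorem}
\label{ThmGauss}
Let $\Amap$ be Gaussian and let $\eps\in(0,2)$. Suppose that
\begin{itemize}
\item[(a)] $\cl K$ is a set of unit matrices and $m\ge C\eps^{-1}\cl H(\cl K,c\eps/n)$, or
\item[(b)] $\cl K=\ubilr{s}{r}$ and $m\ge C\eps^{-1}rs\ln(en/(\eps s))$.
\end{itemize}
Then, with probability at least $1-e^{-c\eps m}$,
all consistent $\bs X,\bs X'\in\cl K$ satisfy $\|\bs X-\bs X'\|_F\le\eps$.
\end{theorem}

Case (b) is \cite[Corollary~1]{FJ}, with a factor $e$ to keep the logarithm away from zero.
Case (a) is the version of \cite[Theorem~2]{FJ} that is proved there.
The version stated there, quoted from \cite[Theorem~1.5]{BL},
has $c\eps$ in place of $c\eps/n$ and fails for general sets.
Indeed, take $\eps=1$, fix a unit matrix $\bs E$,
and let $\cl K$ consist of the unit matrices within $c$ of $\pm\bs E$.
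Then $\cl H(\cl K,c)\le\ln2$, so some $m$ independent of $n$ would suffice.
But the projection of $\bs E$ on the span of the $\bs A_i$ has mean squared norm $m/n^2$.
With probability tending to $1$ as $n\to\infty$,
the normalized projection $\bs X$ of $\bs E$ on $\ker\Amap$ thus lies in $\cl K$,
and $\bs X,-\bs X$ are consistent at distance $2$.

For (b), we need a finer partition than the one given by rounding.
It comes from a standard argument, in the manner of \cite{CP}.

\begin{proposition}
\label{PropNet}
For $\rho\in(0,1/4]$, the set $\ubilr{s}{r}$ splits into
$N\le(en/s)^{2s}(9/\rho)^{2rs}$ classes of diameter at most $\rho$
with the following property.
Except with probability at most $Ne^{-m}$, a Gaussian map satisfies
$\|\Amap(\bs Z-\bs Z')\|_1\le8\rho m$ for all $\bs Z,\bs Z'$ lying in a common class.
\end{proposition}

\begin{proof}
Each $\bs Z$ is supported on an $s\times s$ block, where it equals $\bs F\bs G^\top$
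with $\bs F,\bs G\in\bR^{s\times r}$, $\|\bs F\|_{2\to2}\le1$, and $\|\bs G\|_F\le1$.
By volume comparison, each of these two unit balls splits into at most $(9/\rho)^{rs}$
parts of diameter at most $\rho/2$ in its own norm.
Classifying $\bs Z$ by its block and its two parts gives the stated number and diameter.

Pick one $\bs Y$ per class.
The norm $\|\Amap(\bs Y)\|_1$ is the maximum of the $\cl N(0,m)$ variables
$\ip{\bs\sigma}{\Amap(\bs Y)}$, $\bs\sigma\in\{\pm1\}^m$,
so it exceeds $2m$ with probability at most $2^me^{-2m}\le e^{-m}$.
Suppose that this happens for no $\bs Y$,
and let $\Lambda$ be the maximum of $\|\Amap(\cdot)\|_1$ on $\ubilr{s}{r}$.
A difference within a class lives on one block and has rank at most $2r$,
so it is a sum of two elements of $\bilr{s}{r}$ of norm at most $\rho$.
Its image thus has $\ell_1$-norm at most $2\rho\Lambda$.
In particular $\Lambda\le2m+2\rho\Lambda$, whence $\Lambda\le4m$ and the claim follows.
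\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmGauss}]
Let $\cl G\subseteq\cl K$ be a $\rho$-covering, with $\rho\le\eps/4$.
To $\bs Y,\bs Y'\in\cl G$ at distance at least $\eps/2$,
attach an orthonormal pair $(\bs U,\bs V)$ as in \eqref{UV}.
Call an index $i$ good for $(\bs Y,\bs Y')$ if
$$
|\ip{\bs A_i}{\bs U}|\le\eps/8,\quad 1\le\ip{\bs A_i}{\bs V}\le2,\quad\|\bs A_i\|_F\le3n .
$$
The two inner products and the component of $\bs A_i$ orthogonal to $\bs U,\bs V$
are independent, and the latter has norm at most $2n$ with probability at least $3/4$.
So $i$ is good with probability at least $2\gamma\eps$ for an absolute $\gamma\in(0,1)$.
By Chernoff's bound, a binomial variable of mean $\mu$ is at most $\mu/2$
with probability at most $e^{-\mu/8}$.
Hence all such pairs have more than $\gamma\eps m$ good indices,
except with probability at most $|\cl G|^2e^{-\gamma\eps m/4}$.

Suppose now that $\bs X,\bs X'\in\cl K$ are consistent and more than $\eps$ apart.
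Take $\bs Y,\bs Y'\in\cl G$ within $\rho$ of them and set
$$
e_i:=|\ip{\bs A_i}{\bs X-\bs Y}|+|\ip{\bs A_i}{\bs X'-\bs Y'}|.
$$
For each good $i$, \eqref{SumDiff} gives $\eps/2-e_i\le\eps/4+e_i$,
that is, $e_i\ge\eps/8$.
In case (a), take a smallest covering with $\rho=\eps/(50n)$;
then $e_i\le6n\rho<\eps/8$, a contradiction.
In case (b), we count perturbed measurements as in \cite{PV,OR}.
Use the classes of Proposition~\ref{PropNet} with $\rho=\gamma\eps^2/128$,
and let $\bs Y,\bs Y'$ represent the classes of $\bs X,\bs X'$.
Then $\gamma\eps^2m/8<\sum_ie_i\le16\rho m$, again a contradiction.
In both cases, the assumption on $m$ makes the total failure probability
at most $e^{-c\eps m}$.
\end{proof}

As a by-product, Proposition~\ref{PropNet} sharpens \eqref{Main}.
Apply it to $\ubilr{2s}{2r}$ (with $2r$ and $2s$ capped at $n$), with $\rho=p/64$,
for the two Gaussian maps formed by the endpoints $\bs P_j$ and $\bs Q_j$
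of $k$ random segments.
This splits $\cl F$ into at most $N^2$ classes; fix one pair in each.
By Chernoff's bound, more than $pk$ of its $k$ vectors $\bs g$ satisfy
$\|\bs g-\bs w\|_\infty\le1/2$, except with probability at most $e^{-pk/4}$.
Passing to another pair in the class changes the $4k$ coordinates by at most
$32\rho k=pk/2$ in total, so one of these segments still serves it.
The failure probability $N^2e^{-pk/4}+2Ne^{-k}$ is below $1$
for some $k\le C\ln N$, and Theorem~\ref{ThmUp} gives
$$
\CW^m\big(\ubilr{s}{r}\big)\le C\,\frac{rs+s\ln(en/s)}{m}.
$$
The width is therefore of exact order $rs/m$ when $r\ge\ln(en/s)$ and $m\ge rs$.
This includes low-rank matrices without sparsity ($s=n$).

\section{Idealized and factorized algorithms}
\label{SecAlg}

Comparing a sum with a difference also gives a quick proof of \cite[Theorem~4]{FJ},
in the spirit of the curvature argument of \cite[Section~3]{PV}.
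The normalization is absorbed in $\Amap$.

\begin{theorem}
\label{ThmPBP}
Let $\delta\in(0,1)$ and suppose that
\begin{equation}
\label{RIP}
(1-\delta)\|\bs Z\|_F\le\|\Amap(\bs Z)\|_1\le(1+\delta)\|\bs Z\|_F
\end{equation}
on $\bilr{2s}{2r}$.
If $\bs y$ consists of the bits of $\bs X\in\ubilr{s}{r}$
and $\bs X'$ is a best approximation to $\Amap^*\bs y$ from $\bilr{s}{r}$,
then $\|\bs X-\bs X'\|_F\le5\sqrt\delta$.
\end{theorem}

\begin{proof}
Put $f(\bs Z):=\ip{\Amap^*\bs y}{\bs Z}$.
Then $f(\bs Z)\le\|\Amap(\bs Z)\|_1$, with equality at $\bs X$.
Since $\bilr{s}{r}$ is a cone, $\bs X'=f(\bs Y)\bs Y$
for a maximizer $\bs Y$ of $f$ on $\ubilr{s}{r}$.
Hence $1-\delta\le f(\bs X)\le f(\bs Y)\le1+\delta$.
This gives $\|\bs X'-\bs Y\|_F\le\delta$ and
$2(1-\delta)\le f(\bs X+\bs Y)\le(1+\delta)\|\bs X+\bs Y\|_F$.
By the parallelogram law,
$\|\bs X-\bs Y\|_F^2=4-\|\bs X+\bs Y\|_F^2\le16\delta$,
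and the triangle inequality finishes the proof.
\end{proof}

The passage to factorized sensing \cite[Theorem~5]{FJ} is that of Foucart and Jacques;
we recall it for completeness.
Let $\bs A_i=\bs B^\top\bs A_i'\bs C$, where $\Amap'$ satisfies \eqref{RIP}
with constant $\delta'\in(0,1)$ on $q\times q$ matrices of rank at most $2r$,
and where each $\bs D\in\{\bs B,\bs C\}\subseteq\bR^{q\times n}$ satisfies
$\big|\|\bs D\bs z\|_2^2-\|\bs z\|_2^2\big|\le\delta\|\bs z\|_2^2$ on $2s$-sparse vectors.
Let $\Hrow$ and $\Hcol$ keep the $s$ rows, respectively columns, of largest $\ell_2$-norm.
The algorithm takes a best rank-$r$ approximation $\bs H$ of $\Amap'^*\bs y$ and forms
$$
\bs H':=\Hrow[\bs B^\top\bs H],\qquad\bs X':=\Hcol[\bs H'\bs C].
$$
The matrix $\bs M:=\bs B\bs X\bs C^\top$ has bits $\bs y$ under $\Amap'$
and norm within $\delta$ of $1$,
so Theorem~\ref{ThmPBP} without sparsity gives $\|\bs M-\bs H\|_F\le\delta+5\sqrt{\delta'}$.
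Next, if $\bs Z$ has at most $s$ nonzero rows and $\bs R:=\bs Z-\Hrow[\bs D^\top\bs Y]$,
the best approximation property of $\Hrow$ yields
\begin{align*}
\|\bs R\|_F^2&\le2\ip{\bs Z-\bs D^\top\bs Y}{\bs R}\\
&=2\ip{(\bs I-\bs D^\top\bs D)\bs Z}{\bs R}+2\ip{\bs D\bs Z-\bs Y}{\bs D\bs R}.
\end{align*}
Together, $\bs Z$ and $\bs R$ occupy at most $2s$ rows, so
$\|\bs R\|_F\le2\delta\|\bs Z\|_F+2\sqrt2\,\|\bs D\bs Z-\bs Y\|_F$.
Applying this with $(\bs D,\bs Z,\bs Y)$ equal to $(\bs B,\bs X\bs C^\top,\bs H)$
and then to $(\bs C,\bs X^\top,\bs H'^\top)$ gives their bound
$$
\|\bs X-\bs X'\|_F\le C\big(\delta+\sqrt{\delta'}\big).
$$

\begin{thebibliography}{99}

\bibitem{FJ}
S.~Foucart and L.~Jacques,
``One-bit sensing of low-rank and bisparse matrices,''
in \emph{Proc. SampTA}, 2019, arXiv:1901.06527.

\bibitem{JLBB}
L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk,
``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,''
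\emph{IEEE Trans. Information Theory}, 59(4):2082--2102, 2013.

\bibitem{CP}
E.~J. Cand\`es and Y.~Plan,
``Tight oracle inequalities for low-rank matrix recovery from a minimal number
of noisy random measurements,''
\emph{IEEE Trans. Information Theory}, 57(4):2342--2359, 2011.

\bibitem{OR}
S.~Oymak and B.~Recht,
``Near-optimal bounds for binary embeddings of arbitrary sets,''
arXiv:1512.04433, 2015.

\bibitem{TJ}
J.~Tachella and L.~Jacques,
``Learning to reconstruct signals from binary measurements,''
arXiv:2303.08691, 2023.

\bibitem{CY}
J.~Chen and M.~Yuan,
``Optimal quantized compressed sensing via projected gradient descent,''
arXiv:2407.04951, version of July 2026.

\bibitem{AV}
M.~E. Ahsen and M.~Vidyasagar,
``An approach to one-bit compressed sensing based on probably approximately
correct learning theory,''
arXiv:1710.07973, 2017.

\bibitem{ABK}
J.~Acharya, A.~Bhattacharyya, and P.~Kamath,
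``Improved bounds for universal one-bit compressive sensing,''
arXiv:1705.00763, 2017.

\bibitem{MM}
N.~Matsumoto and A.~Mazumdar,
``Binary iterative hard thresholding converges with optimal number of measurements
for 1-bit compressed sensing,''
arXiv:2207.03427, 2022.

\bibitem{Bou}
P.~T. Boufounos,
``Angle-preserving quantized phase embeddings,''
in \emph{Proc. SPIE Wavelets and Sparsity XV}, 2013.

\bibitem{BL}
D.~Bilyk and M.~T. Lacey,
``Random tessellations, restricted isometric embeddings, and one bit sensing,''
arXiv:1512.06697, 2015.

\bibitem{PV}
Y.~Plan and R.~Vershynin,
``Dimension reduction by random hyperplane tessellations,''
\emph{Discrete \& Computational Geometry}, 51(2):438--461, 2014.

\end{thebibliography}

\end{document}
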